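# The Price of Convergence Control with Scalar Kernel Stein Discrepancies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel Stein discrepancy (KSD) used to assess samples should (i) vanish only when the samples converge to the target $P$ and (ii) vanish quickly when they are drawn from $P$. We prove that these goals conflict for every scalar base kernel on some standard targets, however the kernel is adapted to $P$. We first reduce convergence control to a divergence inequality, whose solutions determine how small a convergence-controlling Stein kernel can be. We then find the optimal rates for centered normal hierarchical posteriors. For the eight schools posterior, no convergence-controlling scalar KSD of $n$ exact samples is almost surely $O((\log n)^{-1/2})$, and the exponent $1/2$ is sharp. A matrix-valued kernel restores the rate $n^{-1/2}$. We also show that the growth condition in the metrization theorem of Barp, Simon-Gabriel, Girolami, and Mackey cannot be relaxed by any unbounded factor, even for strongly log-concave targets, and that some smooth targets admit no convergence-controlling scalar KSD at all.

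## 1 Introduction

Kernel Stein discrepancies (KSDs) compare a sample with a target $P$ that is known only through its score. They underlie goodness-of-fit tests (Chwialkowski et al., 2016; Liu et al., 2016), measures of sample quality (Gorham and Mackey, 2017), and methods for post-processing Markov chain output (Wang et al., 2023). Liu et al. (2026) give a recent account.

Barp et al. (2024) showed that a KSD enforces tightness when its test functions dominate the indicators of complements of compact sets. They used this criterion to build bounded Stein kernels that metrize weak convergence to $P$, assuming a dissipative score that grows no faster than its dissipativity rate. Kanagawa et al. (2022) obtained analogous results for Wasserstein convergence. The negative results of these papers, like those of Gorham and Mackey (2017), concern kernels with prescribed decay or growth. They leave open whether a better tilt or a learned kernel could remove the assumptions on the target. We show that no scalar kernel can, and we measure the shortfall.

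- **An exact criterion:** Theorem 1 characterizes the targets that admit a convergence-controlling scalar KSD and identifies the smallest possible Stein kernels. Theorem 2 turns this into an explicit lower bound.
- **Failing to metrize $P$-convergence:** No scalar KSD metrizes convergence to Neal's funnel or to the banana distribution (Corollary 1). Theorem 3 shows that the growth condition of Barp et al. (2024, Thm. 12) is optimal for scalar kernels and for integrable diagonal kernels.
- **Optimal rates for hierarchical posteriors:** Theorems 4 and 5, our main results, treat normal hierarchical models whose scale prior behaves like $\tau^{\alpha-1}$ near zero. Up to an arbitrarily small loss in the exponent, the best rate on exact samples is $n^{-1/2}$ for $\alpha>2$, $n^{-(1-1/\alpha)}$ for $1<\alpha\le2$, and $(\log n)^{-\alpha/2}$ for $\alpha\le1$. Half-Cauchy and half-normal priors have $\alpha=1$.
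- **Failing to control $P$-convergence:** Theorem 6 gives a logarithmic moment condition without which every scalar KSD fails. It is exact for radial targets.

To our knowledge, these are the first obstructions to weak convergence control on $\mathbb R^d$ that apply to all scalar base kernels at once.

**Notation.** Throughout, $d\ge2$. A *target* is a probability measure $P$ on $\mathbb R^d$ with a positive $C^1$ density $p$ and score $s_p=\nabla\log p$. The variables $X,X_1,X_2,\dots$ are i.i.d. from $P$, and $P_n=\frac1n\sum_{i\le n}\delta_{X_i}$. We write $Qh=\int h\,dQ$, use $\|\cdot\|$ for Euclidean and Frobenius norms, and let $\varphi$ denote the standard normal density. Positive constants $c,C$ may change from line to line and may depend on the target and the kernel.

## 2 Kernel Stein Discrepancies and Confining Fields

We first recall the framework of Barp et al. (2024) and then translate convergence control into a differential inequality.

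### 2.1 Kernel Stein discrepancies

Let $K$ be a matrix-valued kernel whose reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ consists of $C^1$ vector fields, and let $\mathcal S_pv=p^{-1}\nabla\cdot(pv)$. We call $K$ *admissible* if $\mathcal S_pv$ is $P$-integrable with mean zero for each $v\in\mathcal H_K$. By Barp et al. (2024, Thm. 1), $\mathcal S_p(\mathcal H_K)$ is the RKHS $\mathcal H_{k_p}$ of the Stein kernel

$$k_p(x,y)=\frac{\nabla_y\cdot\nabla_x\cdot\big(p(x)K(x,y)p(y)\big)}{p(x)p(y)},$$

and the KSD of an admissible kernel is

$$\mathrm{KSD}(Q)=\sup\{|Qh|:\ \|h\|_{k_p}\le1,\ h_+\in L^1(Q)\}.$$

If $Q$ is finitely supported or $k_p$ is bounded, then $\mathrm{KSD}^2(Q)=\iint k_p\,dQ\,dQ$. We write $\kappa(x)=\sqrt{k_p(x,x)}$. Thus $|h|\le\|h\|_{k_p}\kappa$ for $h\in\mathcal H_{k_p}$, and $\mathbb E\,\mathrm{KSD}^2(P_n)=P\kappa^2/n$ when $P\kappa^2<\infty$.

A kernel *controls $P$-convergence* if it is admissible and $\mathrm{KSD}(Q_n)\to0$ implies $Q_n\to P$ weakly. It *metrizes $P$-convergence* if the converse implication also holds. It is *scalar* if $K=k\,\mathrm{Id}$, in which case $\mathcal H_K=\mathcal H_k^d$.

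**Remark 1 (Scope).** A scalar kernel may depend on $P$ in any way. The class includes tilted kernels, deep kernels, and the score kernels of Chen et al. (2018). Our lower bounds also cover finite sums $\sum_\ell k_\ell M_\ell$ with constant positive definite matrices $M_\ell$, such as the mixture-preconditioned kernels of Wang et al. (2019) with fixed anchors. Such a sum has the same RKHS as $(\sum_\ell k_\ell)\mathrm{Id}$, with an equivalent norm.

Admissibility is no restriction either. Without it, the strong law and its converse show that $\iint k_p\,dP_n\,dP_n$ almost surely fails to tend to zero.

Barp et al. (2024, Thm. 10) proved that dominating indicators suffices to enforce tightness. Our starting point, proved in Appendix B, is the converse.

**Proposition 1 (Dominating indicators is necessary).** *Let $K$ be admissible. Suppose that every sequence of unweighted empirical measures with $\mathrm{KSD}(Q_n)\to0$ is tight. Then for each $\epsilon\in(0,1)$ there are $h\in\mathcal H_{k_p}$ and a compact set $S$ with $h\ge\mathbb I[S^c]-\epsilon$.*

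### 2.2 Confining fields

Proposition 1 supplies a vector field with positive divergence near infinity. A scalar kernel allows any component of this field to be moved to any coordinate. The Stein RKHS must therefore contain the whole Jacobian of the field, divided by $p$.

**Definition 1 (Confining field).** A $C^1$ map $w:\mathbb R^d\to\mathbb R^d$ is a *confining field* for $P$ if

$$\int\|\nabla w\|\,dx<\infty\qquad\text{and}\qquad\nabla\cdot w\ge p\ \text{ outside a compact set}.$$

Its *cost* is the function $G_w=\|\nabla w\|/p$.

The following equivalence is proved in Appendix C.

**Theorem 1 (Scalar KSDs as confining fields).** *For every target $P$:*

*(a) If a scalar kernel controls $P$-convergence, then there is a confining field $w$ with $h_{ij}:=\partial_jw^i/p\in\mathcal H_{k_p}$ for all $i,j$. In particular, $G_w\le C\kappa$.*

*(b) There is a scalar kernel $k_0$ with bounded Stein kernel such that, for every confining field $w$,*

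$$k(x,y)=k_0(x,y)+\frac{\langle w(x),w(y)\rangle}{p(x)p(y)}$$

*controls $P$-convergence. Its Stein kernel is $(k_0)_p(x,y)+\sum_{i,j}h_{ij}(x)h_{ij}(y)$, so $\kappa\le C+G_w$.*

*(c) Some scalar kernel metrizes $P$-convergence if and only if some confining field has bounded cost.*

Part (a) uses only the hypothesis of Proposition 1. Any admissible scalar kernel that beats our lower bounds therefore has its KSD driven to zero by a non-tight sequence of point sets. The device in (b), a finite-rank addition to a tilted kernel, follows Barp et al. (2024, Thm. 12).

**Remark 2 (General kernels face no obstruction).** Let $\chi\ge0$ be a nonzero smooth bump. Put $h=1-\chi/P\chi$ and $v(x)=e_1\,p(x)^{-1}\int_0^{x^1}(ph)(t,x^2,\dots,x^d)\,dt$, so that $\mathcal S_pv=h$. By Lemma 2 below, $k_0\,\mathrm{Id}+v(x)v(y)^\top$ metrizes $P$-convergence. This kernel requires integration under $P$, but it shows that our lower bounds must use the structure of $K$.

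Our next result, proved in Appendix D, bounds the cost by comparing the length of a tail with its width.

**Theorem 2 (Narrow tails are costly).** *Let $T$ and $Y$ be linearly independent linear functions of $X$, and let $f_T$ be the density of $T$. For every confining field $w$ there are $c>0$ and $t_0$ such that, for almost every $t\ge t_0$ and every $m\in\mathbb R$,*

$$\mathbb E\big[\,|Y-m|\,G_w(X)\,\big|\,T=t\big]\ \ge\ c\,\frac{P(T>t)}{f_T(t)}.\tag{1}$$

**Remark 3 (Comparison with the divergence equation).** The proof forces a flux through a thin cross-section. The same mechanism is known to prevent Sobolev estimates for $\nabla\cdot w=f$ on domains with external cusps (Durán and López García, 2010; Acosta et al., 2013). Here no boundary condition holds the field inside the cusp, and it may spread into regions of negligible density. The logarithmic rates of Section 4 measure how much this freedom is worth.

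## 3 Conditions for Metrizing Convergence

Barp et al. (2024, Thm. 12(c)) metrize $P$-convergence with a diagonal kernel when, for some $\gamma>1/2$ and positive constants,

$$-\langle s_p(x),x\rangle-r_0\|s_p(x)\|_1\ge r_1\|x\|^{2\gamma}-r_2\tag{2}$$

and

$$\|s_p(x)\|\,\|x\|\le(c^2+\|x\|^2)^\gamma.\tag{3}$$

Together, these conditions keep the angle between $s_p(x)$ and $-x$ away from $\pi/2$ for large $x$. We show that such an angle condition suffices under very weak dissipativity, and that it cannot be relaxed.

### 3.1 Sufficient conditions

The proof of the following result is in Appendix E.

**Proposition 2 (Metrizing under an angle condition).** *Suppose there are $\eta\ge0$ and $A,\epsilon>0$ such that, for all large $\|x\|$,*

$$-\langle s_p(x),x\rangle\ge d+\eta+\epsilon\qquad\text{and}\qquad\|s_p(x)\|\,\|x\|\le-A\|x\|^\eta\langle s_p(x),x\rangle.$$

*Then some scalar kernel controls $P$-convergence with $\kappa(x)\le C(1+\|x\|^\eta)$, and it metrizes $P$-convergence if $\eta=0$. Every log-concave target satisfies the hypothesis with $\eta=1$ and also has a metrizing matrix-valued kernel with $\mathcal H_K\subseteq L^1(P)$.*

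### 3.2 Necessary conditions

Two common test distributions for samplers already defeat every scalar kernel, as we show in Appendix D.

**Corollary 1 (Funnels and bananas).** *No scalar kernel with a bounded Stein kernel controls convergence to either of the following targets. In particular, no scalar kernel metrizes convergence to them.*

*(a) The funnel of Neal (2003): $X^1\sim\mathcal N(0,9)$ and, given $X^1$, the other coordinates are i.i.d. $\mathcal N(0,e^{X^1})$.*

*(b) The banana: $X^1\sim\mathcal N(0,1)$ and $X^2\mid X^1\sim\mathcal N((X^1)^2,1)$.*

> **Application 1: Stein Variational Gradient Descent.** Barp et al. (2024) observe that the convergence analysis of Liu (2017) calls for a bounded Stein kernel that controls $P$-convergence. For these two targets, no scalar kernel meets that requirement.

Dissipativity and log-concavity do not remove the obstruction. The next theorem, proved in Appendix F, also covers diagonal kernels with $\mathcal H_K\subseteq L^1(P)$. This integrability condition is the one Barp et al. (2024, Prop. 3(e)) use to verify admissibility, and their metrizing kernels satisfy it.

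**Theorem 3 (The growth condition is optimal).** *Fix $\gamma>1/2$ and any unbounded nondecreasing $\omega:[0,\infty)\to[1,\infty)$. There is a smooth log-concave target on $\mathbb R^2$, strongly log-concave if $\gamma\ge1$, that satisfies (2) and*

$$\|s_p(x)\|\,\|x\|\le\omega(\|x\|)\,(1+\|x\|^2)^\gamma,$$

*for which no scalar kernel, and no diagonal kernel with $\mathcal H_K\subseteq L^1(P)$, metrizes $P$-convergence.*

By Proposition 2, a matrix-valued kernel with $\mathcal H_K\subseteq L^1(P)$ does metrize convergence to this target. Its off-diagonal entries are therefore essential.

## 4 Limits of Convergence Control

We now allow unbounded Stein kernels and ask how heavy their tails must be.

### 4.1 Optimal rates for hierarchical posteriors

**Definition 2 (Hierarchical posterior).** Let $J\ge1$, $x=(u,\mu,\theta)\in\mathbb R^{J+2}$, and $\tau=e^u$. A *hierarchical posterior of index $\alpha>0$* has density

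$$p(x)\ \propto\ \pi(u)\,\pi_0(\mu)\,L(\theta)\prod_{j=1}^J\frac1\tau\,\varphi\Big(\frac{\theta^j-\mu}{\tau}\Big).$$

Here $\pi$ and $\pi_0$ are positive $C^1$ probability densities, the likelihood $L$ is positive, bounded, and $C^1$, and $\pi(u)=e^{\alpha u}\varrho(e^u)$ for some positive $\varrho\in C^1[0,\infty)$. We call the posterior *normal* if, in addition,

- $\pi_0$ is Gaussian and $L(\theta)=\prod_j\varphi((\hat\theta_j-\theta^j)/\sigma_j)$ for data $\hat\theta_j$ and known $\sigma_j>0$;
- $\limsup_{u\to\infty}(\log\pi)'(u)<0$, and $(\log\pi)'$ has all moments under $\pi$.

The prior density of $\tau$ is $\tau^{\alpha-1}\varrho(\tau)$. Half-Cauchy, half-$t$, half-normal, and exponential priors have index $1$, and a gamma prior of shape $\alpha$ has index $\alpha$. All of them satisfy the two conditions on $(\log\pi)'$.

Our first main result, proved in Appendix G, determines which moments a convergence-controlling Stein kernel can have.

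**Theorem 4 (Optimal moments of the Stein kernel).** *Let $P$ be a hierarchical posterior of index $\alpha$.*

*(a) Suppose a scalar kernel controls $P$-convergence. Then $\mathcal H_{k_p}\not\subseteq L^r(P)$ whenever $r>1$ and $r\ge\alpha$. If $\alpha\le1$, some $h\in\mathcal H_{k_p}$ satisfies*

$$P\big[|h|\log^{\alpha/2}(e+|h|)\big]=\infty.$$

*(b) If $P$ is normal, some scalar kernel controls $P$-convergence and satisfies*

$$P\kappa^r<\infty\ \text{ for all }r\in[1,\alpha)\quad\text{if }\alpha>1,$$

$$P\big[\kappa\log^\beta(e+\kappa)\big]<\infty\ \text{ for all }\beta\in[0,\alpha/2)\quad\text{if }\alpha\le1.$$

*(c) If $P$ is normal, then for the explicit field $v$ in (10), the matrix-valued kernel $k_0\,\mathrm{Id}+v(x)v(y)^\top$ controls $P$-convergence and satisfies $P\kappa^r<\infty$ for all $r\ge1$.*

In (c), and in (b) when $\alpha>2$, we obtain the usual rate $\mathbb E\,\mathrm{KSD}^2(P_n)=O(1/n)$. Our second main result, proved in Appendix H, gives the best scalar rate in the remaining cases.

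**Theorem 5 (Optimal rates on exact samples).** *Let $P$ be a hierarchical posterior of index $\alpha\le2$, and set*

$$a_n=\begin{cases}(\log n)^{-\alpha/2}&\text{if }0<\alpha\le1,\\ n^{-(1-1/\alpha)}&\text{if }1<\alpha\le2.\end{cases}$$

*(a) Every scalar kernel that controls $P$-convergence satisfies*

$$\limsup_{n\to\infty}\frac{\mathrm{KSD}(P_n)}{a_n}=\infty\quad\text{almost surely}.$$

*Moreover, $n^\rho\,\mathrm{KSD}(P_n)$ is not bounded in probability for any $\rho>\max(0,1-1/\alpha)$, and $k_p\notin L^2(P\otimes P)$.*

*(b) If $P$ is normal, some scalar kernel controls $P$-convergence and satisfies $\mathrm{KSD}(P_n)=o(a_n^{1-\epsilon})$ almost surely for every $\epsilon\in(0,1)$.*

These bounds differ from the minimax lower bounds of Cribeiro-Ramallo et al. (2026), which concern the estimation of a given discrepancy. Here the sampling distribution is fixed and the optimization is over the discrepancy itself.

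> **Implication 1: Eight Schools.** The centered eight schools model (Rubin, 1981), with a normal prior on $\mu$, a half-Cauchy prior on $\tau$, and $\log\tau$ as a coordinate, is a normal hierarchical posterior of index $1$. This model is among the benchmarks used for KSD methods (Wang et al., 2023, Table 1). Each scalar KSD for it has one of two defects. Either it tends to zero along a non-tight sequence of point sets, or, almost surely, its value on $n$ exact samples exceeds $(\log n)^{-1/2}$ for infinitely many $n$. The matrix-valued kernel of Theorem 4(c) has neither defect.

> **Application 2: Goodness-of-fit Testing.** The standard null limit theory for KSD tests assumes $k_p\in L^2(P\otimes P)$ (Liu et al., 2016) or a stronger moment condition on $\kappa$ (Chwialkowski et al., 2016). For a hierarchical posterior of index at most $2$, no scalar kernel satisfies this assumption and also controls $P$-convergence.

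### 4.2 Targets without convergence control

Barp et al. (2024, Implication 1) suggest treating heavy tails with a base kernel that grows. Our last result, proved in Appendix I, determines how far this remedy extends for scalar kernels and radial targets.

**Theorem 6 (Logarithmic moments are necessary).** *If some scalar kernel controls $P$-convergence, then*

$$\mathbb E\,\big|\log\|\Pi X\|\big|<\infty\quad\text{for every surjective affine map }\Pi:\mathbb R^d\to\mathbb R^2.$$

*If $P$ is radially symmetric, such a kernel exists if and only if $\mathbb E\log(1+\|X\|)<\infty$.*

For example, let $U$ be standard Cauchy and let $Z\sim\mathcal N(0,\mathrm{Id}_2)$ be independent of $U$. The law of $(U,e^UZ)$ has a positive real-analytic density on $\mathbb R^3$. Since $U+\log\|Z\|$ is not integrable, no scalar kernel controls convergence to it.

## 5 Discussion

We reduced convergence control by scalar KSDs to the existence of a confining field. This reduction shows that the growth condition in the metrization theorem of Barp et al. (2024) is optimal within its class of kernels. It also gives matching lower and upper bounds for normal hierarchical posteriors, where matrix-valued kernels improve a logarithmic rate to $n^{-1/2}$.

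The results have three limitations. First, Theorem 5 concerns a fixed kernel and uniformly weighted samples, and its lower bound holds along infinitely many sample sizes. It does not address optimized weights or kernels that change with $n$. Second, Theorems 4–6 do not cover general diagonal kernels. Third, the kernel attaining the logarithmic rate takes enormous values on very rare events. It proves sharpness and is not meant for use.

A practical next step is to construct the field in Theorem 4(c) for non-Gaussian likelihoods without conditional integration.

## Appendix A. Preliminary Lemmas

If $x'=Ax+b$ is invertible and $w$ is confining for $P$, then $w'(x')=Aw(x)/|\det A|$ is confining for the law of $AX+b$. The two costs agree up to constant factors. We therefore make affine changes of coordinates freely when working with confining fields.

**Lemma 1 (Decay along lines).** *If $g\in C^1(\mathbb R^d)$ has an integrable gradient, then $g-g_\infty\in L^{d/(d-1)}$ for some constant $g_\infty$. For each direction $e$, $g$ tends to $g_\infty$ at both ends of almost every line parallel to $e$. In particular, $\int\partial_jg\,dx=0$ for each $j$.*

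*Proof.* The first claim is the Sobolev inequality for functions of finite total variation (Ambrosio et al., 2000, Thm. 3.47). By Fubini's theorem, both $\partial_eg$ and $|g-g_\infty|^{d/(d-1)}$ are integrable on almost every line parallel to $e$. On such a line $g$ has limits at both ends, and they must equal $g_\infty$. ∎

Subtracting a constant from a confining field leaves its gradient unchanged. In lower bounds we therefore assume $w_\infty=0$. Write $x=(x^1,x')$. For all large $t$, Lemma 1 and Fubini's theorem give the flux bound

$$P(X^1>t)\le\int_{x^1>t}\nabla\cdot w\,dx=-\int w^1(t,x')\,dx'\le\int\|w(t,x')\|\,dx'.\tag{4}$$

We also use a Hardy inequality. If $g:\mathbb R\to\mathbb R^d$ is $C^1$ and vanishes at $\pm\infty$, then for every $m$,

$$\int\|g(y)\|\,dy\le\int|y-m|\,\|g'(y)\|\,dy.\tag{5}$$

To see this, bound $\|g(y)\|$ by the integral of $\|g'\|$ over the half-line from $y$ that avoids $m$, and exchange the integrals.

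**Lemma 2 (One Stein function suffices).** *There is a bounded admissible scalar kernel $k_0$ with a bounded continuous Stein kernel and the following property. Suppose that $K$ is admissible, that $\mathcal H_K\supseteq\mathcal H_{k_0}^d$, and that some $h\in\mathcal H_{k_p}$ satisfies $h\ge1$ outside a compact set. Then $K$ controls $P$-convergence. If $k_p$ is also bounded and continuous, then $K$ metrizes $P$-convergence.*

*Proof.* Let $k_M$ be a Matérn kernel whose RKHS is the Sobolev space $W^{m,2}(\mathbb R^d)$ with $m>d/2+1$. Take a locally finite smooth partition of unity $(\chi_i)$ with compact supports, and put $a=\sum_ic_i\chi_i$. Choose the $c_i>0$ so small that $a(1+\|s_p\|)+\|\nabla a\|$ is bounded. Then $k_0(x,y)=a(x)k_M(x,y)a(y)$ has a bounded continuous Stein kernel, and $C_c^\infty\subseteq\mathcal H_{k_0}$. For $f\in\mathcal H_{k_0}$ the gradient of $pf$ is integrable, so $k_0$ is admissible by Lemma 1.

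Suppose $\mathrm{KSD}(Q_n)\to0$, and pass to a subsequence with vague limit $\nu$. Then $\nu(\partial_j\psi+s_p^j\psi)=0$ for all $\psi\in C_c^\infty$, and hence for all $\psi\in C_c^1$ by mollification. Replacing $\psi$ by $\psi/p$ shows that the measure $p^{-1}\nu$ has zero distributional gradient. Thus $\nu=\lambda P$ for some $\lambda\in[0,1]$.

The function $h$ is continuous and bounded below, so $Q_nh\to0$. Let $\chi\in C_c$ take values in $[0,1]$ and equal $1$ wherever $h<1$. Then

$$-1=\lim_nQ_n(h-1)\ge\lim_nQ_n[\chi(h-1)]=\lambda P[\chi(h-1)].$$

Letting $\chi\uparrow1$ gives $-1\ge-\lambda$, so $\lambda=1$. Every vague limit point is therefore $P$, and $Q_n\to P$ weakly.

Finally, if $k_p$ is bounded and continuous and $Q_n\to P$ weakly, then $\iint k_p\,dQ_n\,dQ_n\to\iint k_p\,dP\,dP=0$. ∎

## Appendix B. Proof of Proposition 1: Dominating indicators is necessary

Let $\mathcal Q_R$ be the convex set of finitely supported probability measures with $Q(\|x\|>R)\ge\epsilon$. Suppose that $\inf_{\mathcal Q_R}\mathrm{KSD}=0$ for every $R$. Rounding weights to rationals then gives empirical measures $Q_n$ with $\mathrm{KSD}(Q_n)\le1/n$ and $Q_n(\|x\|>n)\ge\epsilon/2$. This contradicts the hypothesis.

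Hence, for some $R$, the closure of $\{\int k_p(\cdot,x)\,dQ(x):Q\in\mathcal Q_R\}$ is a convex set that avoids $0$. Its element $h$ of least norm satisfies $Qh\ge\|h\|_{k_p}^2>0$ for all $Q\in\mathcal Q_R$.

Taking $Q=\delta_x$ with $\|x\|>R$ shows that $b:=\inf_{\|x\|>R}h(x)>0$. Taking $Q=\epsilon\delta_x+(1-\epsilon)\delta_y$ shows that $\epsilon b+(1-\epsilon)h(y)\ge0$ for every $y$. Thus $(1-\epsilon)h/b$ is at least $1-\epsilon$ for $\|x\|>R$ and at least $-\epsilon$ everywhere. ∎

## Appendix C. Proof of Theorem 1: Scalar KSDs as confining fields

(a) Proposition 1 with $\epsilon=1/2$ gives, after rescaling, $v\in\mathcal H_k^d$ with $\mathcal S_pv\ge1$ outside a compact set. Put $w=pv$. For all $i,j$ we have $v^ie_j\in\mathcal H_k^d$ and $\mathcal S_p(v^ie_j)=\partial_jw^i/p=h_{ij}$. Admissibility makes each $h_{ij}$ integrable under $P$, so $\nabla w$ is integrable. Finally, $G_w^2=\sum_{i,j}h_{ij}^2\le C\kappa^2$.

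(b) Take $k_0$ from Lemma 2. Then $\mathcal H_k=\mathcal H_{k_0}+\mathrm{span}\{w^i/p\}$, and direct differentiation gives the stated Stein kernel. Lemma 1 gives $Ph_{ij}=0$, so $k$ is admissible. Apply Lemma 2 with $h=\sum_ih_{ii}$.

(c) If $G_w$ is bounded, the kernel in (b) metrizes by Lemma 2. Conversely, every metrizing kernel, scalar or not, has bounded $\kappa$. Indeed, suppose $\kappa(x_n)\to\infty$ and put $\epsilon_n=1/\kappa(x_n)$. Then $(1-\epsilon_n)P+\epsilon_n\delta_{x_n}$ converges weakly to $P$ and has KSD equal to $1$. Now apply (a). ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Choose linear coordinates $(t,y,x'')$ whose first two entries are $T$ and $Y$. Apply (4), and then apply (5) on lines in the $y$ direction. For almost every large $t$,

$$P(T>t)\le\iint|y-m|\,\|\nabla w(t,y,x'')\|\,dy\,dx''=f_T(t)\,\mathbb E\big[|Y-m|\,G_w\mid T=t\big].$$

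The change of coordinates accounts for the constant $c$. ∎

*Proof of Corollary 1.* By Theorem 1 it suffices to rule out a confining field of bounded cost. Suppose $w$ is one.

(a) Take $T=-X^1$, $Y=X^2$, and $m=0$. The left side of (1) is $O(e^{-t/2})$, while the right side is asymptotic to $9c/t$. This is a contradiction.

(b) Write $y=x^1$, $t=x^2$, and $Z=X^2-(X^1)^2$, so that $p(y,t)=\varphi(y)\varphi(t-y^2)$. Lemma 1 gives $\|w(y,t)\|\le C\int_t^\infty p(y,t')\,dt'$ for almost every $y$, and continuity extends this to every $y$. Hence $\|w(0,t)\|\le Ce^{-t^2/2}$ for $t\ge0$.

To bound $w(y,t)$, integrate $\partial_yw$ from $0$ when $|y|\le\sqrt t$ and from infinity otherwise. By (4), for almost every large $t$,

$$P(X^2>t)\le2\sqrt t\,\|w(0,t)\|+C\int\big||y|-\sqrt t\,\big|\,p\,dy\le C\sqrt t\,e^{-t^2/2}+\frac C{\sqrt t}\int|t-y^2|\,p\,dy.$$

Integrating over $[t,\infty)$ gives

$$P(X^2>t+1)\le Ce^{-t^2/2}+Ct^{-1/2}\,\mathbb E\big[|Z|\,\mathbb I[X^2>t]\big].$$

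Let $H(t)=P((X^1)^2>t)\asymp(1+t_+)^{-1/2}e^{-t_+/2}$. Then $H(t-z)\le CH(t)e^{|z|}$, so the last expectation, which equals $\mathbb E[|Z|H(t-Z)]$, is at most $CH(t)$. The left side is at least $P(Z>1)H(t)$. Dividing by $H(t)$ and letting $t\to\infty$ gives a contradiction. ∎

## Appendix E. Proof of Proposition 2: Metrizing under an angle condition

We integrate along rays, as in classical solutions of the divergence equation (Bogovskiĭ, 1979). Let the hypotheses hold for $\|x\|>R$. For such $x$ and $t\ge1$, they give

$$p(tx)\le p(x)\,t^{-d-\eta-\epsilon}\qquad\text{and}\qquad\|\nabla p(tx)\|\le-A\|x\|^{\eta-1}t^\eta\,\tfrac{d}{dt}p(tx).$$

Integration by parts then yields, for $N\ge1$,

$$\int_N^\infty\|\nabla p(tx)\|\,t^d\,dt\le CN^{-\epsilon}\|x\|^{\eta-1}p(x).$$

Consequently $I(x)=\int_1^\infty p(tx)t^{d-1}dt$ is $C^1$ on $\{\|x\|>R\}$, with $I\le Cp$ and $\|\nabla I\|\le C\|x\|^{\eta-1}p$. The field $w=-xI(x)$ satisfies

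$$\nabla\cdot w=-\int_1^\infty\tfrac{d}{dt}\big(t^dp(tx)\big)\,dt=p(x),\qquad\|\nabla w\|\le C(1+\|x\|^\eta)\,p(x).$$

The last bound is integrable because $p(x)=O(\|x\|^{-d-\eta-\epsilon})$. Multiply $w$ by a smooth function that vanishes for $\|x\|\le R+1$ and equals $1$ near infinity. The result is confining, and Theorem 1(b) and Lemma 2 give the first claim.

If $V=-\log p$ is convex, then

$$\langle\nabla V(x),x\rangle-\|\nabla V(x)\|\ge V(x)-\max_{\|e\|\le1}V(e)\to\infty\quad\text{as }\|x\|\to\infty.$$

The hypotheses therefore hold with $\eta=A=1$. The field $v=w/p$ has at most linear growth, and $\mathcal S_pv$ is continuous, has mean zero, and equals $1$ near infinity. By Lemma 2, $k_0\,\mathrm{Id}+v(x)v(y)^\top$ metrizes $P$-convergence, and its RKHS lies in $L^1(P)$. ∎

## Appendix F. Proof of Theorem 3: The growth condition is optimal

**Construction.** We use the rotated coordinates $t=(x^1+x^2)/\sqrt2$ and $y=(x^1-x^2)/\sqrt2$. The function $V_0=(1+\|x\|^2)^\gamma/(2\gamma)$ is convex, and it is strongly convex if $\gamma\ge1$. Fix a smooth convex $\psi\ge0$ with $0\le\psi'\le1$ and $a-1\le\psi(a)\le a_+$.

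For $j\ge8$ and numbers $t_j\ge2$, set

$$m_j=t_j^{2\gamma-1},\qquad M_j=jm_j,\qquad R_j=\frac{t_j}{4j},\qquad W_j=\psi\Big(\sqrt{1+M_j^2y^2}+m_j(t-t_j)\Big).$$

Each $W_j$ is smooth, convex, and even in $y$, with $|\partial_tW_j|\le m_j$ and $|\partial_yW_j|\le M_j$. It vanishes for $\|x\|\le R_j$, where the argument of $\psi$ is at most $1-m_jt_j/2\le0$. Choose the $t_j$ recursively, so large that

$$R_{j+1}\ge t_j+2,\qquad m_{j+1}\ge2m_j,\qquad\omega(R_j)\ge1+(4j)^{2\gamma},\qquad\sup_{\|x\|\le t_j+2}\|\nabla V_0\|\le2m_j.$$

Let $p\propto e^{-V}$ with $V=V_0+\sum_jW_j$. The sum is locally finite.

**Growth and dissipativity.** For $R_j\le\|x\|<R_{j+1}$,

$$\Big\|\nabla\sum_iW_i\Big\|\le2\sum_{i\le j}M_i\le4M_j\le(4j)^{2\gamma}\|x\|^{2\gamma-1}.$$

Since $\|\nabla V_0\|\,\|x\|\le(1+\|x\|^2)^\gamma$, the growth bound follows. Convexity gives

$$\langle\nabla V(x),x\rangle-\|\nabla V(x)\|_1\ge V(x)-\max_{\|e\|_\infty\le1}V(e).$$

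This implies (2) because $V\ge\|x\|^{2\gamma}/(2\gamma)$.

**Mass beyond $t_j$.** Let $p_j=p(t_j,0)$. On the ball of radius $t_j+2$ we have $|\partial_tV|\le4m_j$ and $|\partial_yV|\le4M_j$. Integrating over the rectangle $[t_j,t_j+1/m_j]\times[0,1/M_j]$ gives

$$P(t>t_j)\ge\frac{e^{-8}p_j}{m_jM_j}.\tag{6}$$

**Decay away from the ridge.** The function $\tilde V=V-W_j$ is convex and even in $y$, and $|\partial_t\tilde V(t_j,0)|\le3m_j$. Hence

$$\tilde V(t,y)\ge\tilde V(t,0)\ge\tilde V(t_j,0)-3m_j|t-t_j|.$$

Also $W_j\ge M_j|y|-m_j|t-t_j|-1$ and $W_j(t_j,0)\le1$. Therefore, everywhere,

$$p(t,y)\le e^2p_j\exp\big(-M_j|y|+4m_j|t-t_j|\big).\tag{7}$$

**Flux through $t=t_j$.** Suppose a kernel of either type metrizes $P$-convergence. Then $\kappa$ is bounded, as shown in Appendix C. Proposition 1 gives $v\in\mathcal H_K$ such that $w=pv$ satisfies $\nabla\cdot w\ge p$ near infinity. Since $K$ is diagonal, $v^ie_i\in\mathcal H_K$, and so $|\partial_{x^i}w^i|\le Cp$ for $i=1,2$.

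We may assume that $w^i$ vanishes at both ends of almost every line parallel to $e_i$. In the scalar case this follows from Lemma 1, after subtracting a constant. In the diagonal case it holds because $w^i$ and $\partial_{x^i}w^i$ are both integrable.

Starting at $(t_j,y)$, follow the direction $\pm e_i$ along which $|y|$ increases. On this ray, $|y|$ and $|t-t_j|$ increase at the same speed. Since $4m_j\le M_j/2$, (7) gives

$$|w^i(t_j,y)|\le Cp_je^{-M_j|y|}/M_j\quad\text{for almost every }y.$$

Integrating $\partial_{x^i}w^i$ along lines parallel to $e_i$, we find for large $j$ that

$$P(t>t_j)\le\int_{t>t_j}\nabla\cdot w\,dx\le\sum_{i=1}^2\int|w^i(t_j,y)|\,dy\le\frac{Cp_j}{M_j^2}.$$

The constant does not depend on $j$. Comparison with (6) gives $j=M_j/m_j\le C$ for all large $j$, a contradiction. ∎

## Appendix G. Proof of Theorem 4: Optimal moments of the Stein kernel

Let $U$ be the first coordinate of $X$. Its density is $f=\pi\ell$, where $\ell(u)$ is proportional to the prior mean of $L(\theta)$ given $u$. The function $\ell$ is positive, continuous, and bounded. By bounded convergence it has a positive limit as $u\to-\infty$. Hence

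$$f(u)\asymp P(U\le u)\asymp e^{\alpha u}\qquad\text{for }u\le0.\tag{8}$$

### G.1 Lower bounds

Let $w$ be the field from Theorem 1(a), and write $G=G_w$. Since $G\le d\max_{i,j}|h_{ij}|$, it suffices to prove that the stated moments of $G$ are infinite.

Put $Y=\theta^1-\mu$ and $Z=e^{-U}Y$. The posterior is at most a constant multiple of the prior, so the density of $(U,Z)$ is at most $C\pi(u)\varphi(z)$. In particular, the conditional density of $Z$ given $U=u\le0$ is at most $C\varphi$.

**Power moments.** Apply Theorem 2 with $T=-U$ and $m=0$, and use (8). For almost every $u$ below some $u_0\le0$,

$$\mathbb E\big[|Z|G\mid U=u\big]\ge ce^{-u}.$$

For $r>1$, Hölder's inequality gives $\mathbb E[G^r\mid U=u]\ge ce^{-ru}$. Thus $PG^r\ge c\int_{-\infty}^{u_0}e^{(\alpha-r)u}du$, which is infinite when $r\ge\alpha$.

**Logarithmic moments.** Let $\alpha\le1$, and suppose that $P[G\log^{\alpha/2}(e+G)]<\infty$. Splitting according to whether $G\ge e^{Z^2/4}$ gives

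$$|Z|^\alpha G\le2^\alpha G\log^{\alpha/2}(e+G)+|Z|^\alpha e^{Z^2/4}.$$

Hence $\mathbb E[|Z|^\alpha G]<\infty$. In linear coordinates $(u,y,x'')$, this says that

$$\int e^{-\alpha u}|y|^\alpha\|\nabla w\|\,dx<\infty.$$

On almost every line in the $u$ direction, $\|w(u)\|\le\int_{-\infty}^u\|\nabla w\|$. Exchanging integrals gives $\int e^{-\alpha u}\|w\|\,du\le\alpha^{-1}\int e^{-\alpha u}\|\nabla w\|\,du$. Therefore $\int e^{-\alpha u}|y|^\alpha\|w\|\,dx<\infty$ as well.

Next we remove the factor $|y|^\alpha$. Let $\chi(y)$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. We have $1-\chi\le|y|^\alpha$, and $|y|\le2|y|^\alpha$ on the support of $\chi$. Applying (5) to $\chi w$ with $m=0$ gives

$$\int\|w\|\,dy\le C\int|y|^\alpha\big(\|w\|+\|\nabla w\|\big)\,dy.$$

It follows that $\int e^{-\alpha u}\|w\|\,dx<\infty$. However, (4) and (8) give $\iint\|w(u,y,x'')\|\,dy\,dx''\ge ce^{\alpha u}$ for all sufficiently negative $u$, so this integral is infinite. The contradiction proves (a).

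### G.2 Structure of normal posteriors

Now let $P$ be normal. Then $\ell(u)$ is proportional to a Gaussian density with covariance $\Sigma+e^{2u}\mathrm{Id}$, evaluated at the data, for a fixed $\Sigma\succ0$. Diagonalizing $\Sigma$ shows that $(\log\ell)'$ is bounded, with limits $0$ at $-\infty$ and $-J$ at $+\infty$. Define

$$b=(\log f)',\qquad N(u)=(1+|u|)(1+|b(u)|),\qquad\delta(u)=\min(1,e^u).$$

Then $-ub(u)\to\infty$ as $|u|\to\infty$, and $N(U)$ has all moments. By (8) and Hölder's inequality,

$$\mathbb E\big[N(U)^q\,\delta(U)^{-r}\big]<\infty\qquad\text{for all }q\ge0\text{ and }0\le r<\alpha.\tag{9}$$

Given $u$, the vector $(\mu,\theta)$ is Gaussian with precision $\Lambda+e^{-2u}B$, where $\Lambda\succ0$ and $B\succeq0$ has rank $J$. The linear term in its log density does not depend on $u$. Diagonalize $\Lambda$ and $B$ simultaneously. In the resulting coordinates $\xi=(\xi^0,\dots,\xi^J)$ we have $p(u,\xi)=f(u)g_u(\xi)$, where $g_u$ is the density of

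$$\xi^j=c_j\varsigma_j(u)^2+\varsigma_j(u)z^j,\qquad\varsigma_j(u)=(1+\lambda_je^{-2u})^{-1/2},\qquad z\sim\mathcal N(0,\mathrm{Id}).$$

Here $c_j\in\mathbb R$, $\lambda_0=0$, and $\lambda_j>0$ for $j\ge1$. Thus $\varsigma_0=1$ and $\varsigma_j\asymp\delta$ for $j\ge1$. Write $m(u)$ for the mean of $g_u$ and $z_u(\xi)$ for the standardized vector. Under $P$, $z_U$ is standard normal and independent of $U$.

Since $\varsigma_j'=\varsigma_j(1-\varsigma_j^2)$, the derivative of $\xi$ in $u$ at fixed $z$ is the field $D_u$ with components

$$D_u^j(\xi)=(1-\varsigma_j^2)(\xi^j+c_j\varsigma_j^2).$$

It satisfies the continuity equation $\partial_ug_u+\nabla_\xi\cdot(g_uD_u)=0$. Using $D_u^0=0$, we read off the following bounds, uniformly in $u$:

$$\|\xi\|\le C(1+\|z_u\|),\qquad\|z_u\|\le\frac{C(1+\|\xi\|)}{\delta},\qquad\|\nabla_\xi\log g_u\|\le\frac{C\|z_u\|}{\delta},$$

$$\|D_u\|\le C\delta(1+\|z_u\|),\qquad\|\nabla_\xi D_u\|\le C,\qquad\|\partial_uD_u\|\le C(1+\|z_u\|).$$

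The continuity equation then gives $|\partial_u\log g_u|\le C(1+\|z_u\|)^2$.

### G.3 A field inside the funnel

Define

$$v(u,\xi)=-\big(u,\ uD_u(\xi)+\xi-m(u)\big).\tag{10}$$

The continuity equation and $d=J+2$ give

$$h:=\mathcal S_pv=\|z_u\|^2-ub(u)-d.$$

This function tends to infinity as $\|(u,\xi)\|\to\infty$ and has all moments. Its mean is $(J+1)+1-d=0$. Transport $v$ back to the original coordinates as a vector field, which preserves $\mathcal S_pv$. The Stein kernel of $k_0\,\mathrm{Id}+v(x)v(y)^\top$ is $(k_0)_p+h\otimes h$, so Lemma 2 proves (c).

For $w=pv$, the bounds of Section G.2 yield

$$G_w\le\|\nabla v\|+\|v\|\,\|s_p\|\le\frac{CN(u)(1+\|z_u\|)^3}{\delta(u)}.$$

By (9), $PG_w^r<\infty$ for all $0<r<\alpha$. If $\alpha>1$, then $w$ is confining, and Theorem 1(b) proves the first case of (b).

### G.4 A field that leaves the funnel

Let $\alpha\le1$. We route the flux through a tube of constant width, with cross-section $g_0$, and add a transverse field that carries it into the funnel. Set $w=\bar w+\tilde w$, where

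$$\bar w=-f(u)g_0(\xi)\,\big(u,\ \xi-m(0)\big),\qquad\tilde w=\Big(0,\ f(u)\int_u^0g_t(\xi)D_t(\xi)\,dt\Big).$$

Direct differentiation gives $\nabla\cdot\bar w=fg_0(\|z_0\|^2-ub-d)$, and the continuity equation gives $\nabla\cdot\tilde w=f(g_u-g_0)$. Therefore

$$\nabla\cdot w=p+fg_0\big(\|z_0\|^2-ub(u)-d-1\big),$$

which is at least $p$ outside a compact set.

Let $\Gamma_t=g_t(1+\|z_t\|)^2$. The bounds of Section G.2 give $\|g_tD_t\|+\|\nabla_\xi(g_tD_t)\|\le C\Gamma_t$, because the factor $\delta$ in $D_t$ cancels the factor $1/\delta$ in $\nabla_\xi\log g_t$. Hence

$$\|\nabla w\|\le Cf(u)\Big(N(u)\Gamma_0+\Gamma_u+(1+|b(u)|)\Big|\int_u^0\Gamma_t\,dt\Big|\Big).$$

We have $\sup_t\int(1+\|\xi\|)\Gamma_t\,d\xi<\infty$, and $\Gamma_t\le C\delta(u)^{-J}$ for $t$ between $0$ and $u$. These facts give, respectively,

$$\int(1+\|\xi\|)\,\|\nabla w\|\,d\xi\le CfN\qquad\text{and}\qquad\|\nabla w\|\le CfN\delta^{-J}.\tag{11}$$

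The first bound shows that $\nabla w$ is integrable, so $w$ is confining. Since $p\ge cfe^{-\|z_u\|^2/2}$, the second gives $G_w\le CN\delta^{-J}e^{\|z_u\|^2/2}$, and hence

$$\log(e+G_w)\le CN(1+\|\xi\|)^2\delta^{-2}.$$

For $0\le2\beta<\alpha\le1$, the first bound in (11) and then (9) yield

$$P\big[G_w\log^\beta(e+G_w)\big]=\int\|\nabla w\|\log^\beta(e+G_w)\,dx\le C\int fN^{1+\beta}\delta^{-2\beta}\,du<\infty.$$

Theorem 1(b) completes the proof. ∎

## Appendix H. Proof of Theorem 5: Optimal rates on exact samples

We use the following form of the strong laws of Marcinkiewicz–Zygmund and Feller (1946), and include its short proof.

**Lemma 3 (Moments and almost sure rates).** *Let $\Phi(t)=t^r$ with $1<r\le2$, or $\Phi(t)=t\log^\beta(e+t)$ with $\beta>0$. Let $B_n=\Phi^{-1}(n)$, and let $S_n=\sum_{i\le n}h(X_i)$ with $Ph=0$. If $P\Phi(|h|)=\infty$, then $\limsup|S_n|/B_n=\infty$ almost surely. If $P\Phi(|h|)<\infty$ and $\Phi(t)\not\equiv t^2$, then $S_n/B_n\to0$ almost surely.*

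*Proof.* In the first case, $\Phi(2t)\le C\Phi(t)$ implies $\sum_nP(|h|>AB_n)=\infty$ for every $A$. By the Borel–Cantelli lemma, $|S_n-S_{n-1}|>AB_n$ infinitely often, which proves the claim.

In the second case, put $H_n=h(X_n)\mathbb I[|h(X_n)|\le B_n]$. Almost surely, $H_n=h(X_n)$ eventually. The sequence $B_n$ is regularly varying with index greater than $1/2$, so $\sum_{n:B_n\ge t}B_n^{-2}\le C(1+\Phi(t))/t^2$. Thus $\sum_n\mathbb EH_n^2/B_n^2<\infty$. Kolmogorov's criterion and Kronecker's lemma give $\sum_{i\le n}(H_i-\mathbb EH_i)=o(B_n)$.

Since $\Phi(t)/t$ is increasing,

$$|\mathbb EH_i|\le\frac{B_i}{i}\,P\big[\Phi(|h|)\,\mathbb I[|h|>B_i]\big]=o(B_i/i).$$

Finally, $\sum_{i\le n}B_i/i=O(B_n)$. ∎

Note that $B_n/n=n^{-(1-1/r)}$ in the power case and $B_n/n\sim(\log n)^{-\beta}$ in the logarithmic case.

*Proof of (a).* Every $h\in\mathcal H_{k_p}$ satisfies $|P_nh|\le\|h\|_{k_p}\mathrm{KSD}(P_n)$. The almost sure claim follows from Theorem 4(a) and Lemma 3, with $r=\alpha$ or $\beta=\alpha/2$.

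Suppose next that $n^\rho\,\mathrm{KSD}(P_n)$ is bounded in probability, where we may assume $0<\rho<1$. Fix $h\in\mathcal H_{k_p}$ and let $\tilde h_i=h(X_i)-h(X_i')$ for an independent copy $(X_i')$. Lévy's inequality gives, for some $A$ and all $n$,

$$\Pr\Big(\max_{i\le n}|\tilde h_i|>An^{1-\rho}\Big)\le2\Pr\Big(\Big|\sum_{i\le n}\tilde h_i\Big|>An^{1-\rho}\Big)\le\frac12.$$

Hence $\Pr(|\tilde h_1|>An^{1-\rho})\le(\log2)/n$. It follows that $\tilde h_1$, and therefore $h$, has finite moments of every order $r<1/(1-\rho)$. Theorem 4(a) now forces $1/(1-\rho)\le\max(1,\alpha)$, as claimed.

Finally, suppose $k_p\in L^2(P\otimes P)$. The functions in $\mathcal H_{k_p}$ are continuous, so $\kappa$ is locally bounded by the uniform boundedness principle. For bounded, compactly supported $g$ and $h\in\mathcal H_{k_p}$,

$$|P(gh)|^2\le\|h\|_{k_p}^2\iint k_p(x,y)g(x)g(y)\,dP\,dP\le\|h\|_{k_p}^2\,\|k_p\|_{L^2(P\otimes P)}\,Pg^2.$$

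Thus $\mathcal H_{k_p}\subseteq L^2(P)$, which contradicts Theorem 4(a).

*Proof of (b).* For the kernel of Theorem 4(b),

$$\mathrm{KSD}^2(P_n)=\mathrm{KSD}_{k_0}^2(P_n)+\sum_{i,j}(P_nh_{ij})^2.$$

Since $(k_0)_p$ is bounded, $\mathbb E\,\mathrm{KSD}_{k_0}(P_n)\le Cn^{-1/2}$. McDiarmid's inequality and the Borel–Cantelli lemma then give $\mathrm{KSD}_{k_0}(P_n)=O(\sqrt{\log n/n})$ almost surely. Since $|h_{ij}|\le\kappa$, Lemma 3 applies to each remaining term, with any $r\in(1,\alpha)$ if $\alpha>1$ and any $\beta\in(0,\alpha/2)$ otherwise. ∎

## Appendix I. Proof of Theorem 6: Logarithmic moments are necessary

Choose affine coordinates $x=(y,x'')$ with $y=\Pi x\in\mathbb R^2$. Let $w$ be a confining field with $w_\infty=0$, and let $\nabla\cdot w\ge p$ outside the compact set $S$.

Use polar coordinates in $y$. Since $w\in L^{d/(d-1)}$, we have $\liminf_{r\to\infty}\|w\|=0$ on almost every ray. On such a ray, $\int_0^\infty\|w\|\,dr\le\int_0^\infty r\|\nabla w\|\,dr$. Therefore

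$$\int\frac{\|w\|}{\|y\|}\,dx\le\int\|\nabla w\|\,dx.$$

The function $\phi_N=\min(N,|\log\|y\||)$ is bounded and Lipschitz, with $\|\nabla\phi_N\|\le1/\|y\|$. Lemma 1 justifies integration by parts along lines, which gives

$$\int\phi_N\,\nabla\cdot w\,dx=-\int\langle\nabla\phi_N,w\rangle\,dx\le\int\|\nabla w\|\,dx.$$

Consequently,

$$P\phi_N\le\int\|\nabla w\|\,dx+\int_S\big|\log\|y\|\big|\,\big(p+|\nabla\cdot w|\big)\,dx<\infty.$$

Letting $N\to\infty$ proves the first claim. Applying it to the coordinate planes gives $\mathbb E\log(1+\|X\|)<\infty$.

Conversely, let $P$ be radial. Put $\bar F(r)=P(\|X\|>r)$, and let $\sigma$ be the area of the unit sphere. Take a $C^1$ field that equals $w(x)=-x\bar F(\|x\|)/(\sigma\|x\|^d)$ for $\|x\|\ge1$. On that region,

$$\nabla\cdot w=p\qquad\text{and}\qquad\|\nabla w\|\le C\big(p+\bar F(\|x\|)\,\|x\|^{-d}\big).$$

The last bound is integrable when $\int_1^\infty\bar F(r)\,dr/r<\infty$, that is, when $\mathbb E\log(1+\|X\|)<\infty$. Theorem 1(b) concludes the proof. ∎
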